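\documentclass[3p]{elsarticle}

\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage{enumerate}
\usepackage{thmtools}
\usepackage{thm-restate}

\newtheorem{lemma}{Lemma}
\declaretheorem[name=Theorem]{theorem}

\newcommand{\LZtrip}{LZ\textsubscript{3}}
\newcommand{\Znon}{\hat{z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}
\title{An Erd\H{o}s--Kac Law for Overlaps in LZ77 Parsings of Uniformly Random Strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many phrases the LZ77 parsing of a typical string saves by letting a phrase overlap its earlier occurrence. Take a uniformly random string of length $n$ over a fixed alphabet of size $\sigma\ge2$. Let $z$ and $\Znon$ be the sizes of its greedy parsings with and without overlaps, and let $z_3$ and $\Znon_3$ be the corresponding sizes when each phrase ends with an explicit letter. Each of these numbers is of order $n/\log_\sigma n$. We prove that:\\
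\indent $\bullet$ each of the differences $\Znon-z$ and $\Znon_3-z_3$ has expectation $\ln\ln n+O(1)$ and, centered at $\ln\ln n$ and divided by $\sqrt{\ln\ln n}$, converges to the standard normal law;\\
\indent $\bullet$ each of the differences $z-z_3$ and $\Znon-\Znon_3$ has expectation $(1+o(1))\,n/\log_\sigma^2n$.\\
The first statement follows from a coupling, valid for all prefixes of an infinite random string at once, with independent trials whose success probabilities are $1,\frac12,\frac13,\ldots$
\end{abstract}
\begin{keyword}
LZ77 \sep non-overlapping phrases \sep random string \sep Poisson approximation \sep coalescence
\end{keyword}
\end{frontmatter}

\section{Introduction}

The LZ77 parsing~\cite{LZ76,LZ77} greedily cuts a string into phrases copied from earlier positions, and the number of phrases is a standard measure of compressibility. Its definition involves two choices: whether a copy may overlap its source, and whether an explicit letter follows each copy (see also~\cite{SS}). For a position $i$, let $\lambda(i)$ be the length of the longest substring starting at $i$ that also starts at an earlier position. Let $\hat\lambda(i)$ be the length of the longest substring starting at $i$ that occurs entirely before $i$. Depending on the choices, a phrase starting at $i$ has length
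\begin{enumerate}
\item $\max\{1,\lambda(i)\}$ in the \emph{LZ parsing};
\item $\max\{1,\hat\lambda(i)\}$ in the \emph{novLZ parsing};
\item $\lambda(i)+1$ in the \emph{\LZtrip\ parsing};
\item $\hat\lambda(i)+1$ in the \emph{nov\LZtrip\ parsing}.
\end{enumerate}
The last phrase is cut at the end of the string. Phrases of the first two parsings are encoded by pairs, and those of the other two by triples. Following Kosolobov and Shur~\cite{KS}, we write $z,\Znon,z_3,\Znon_3$ for the four numbers of phrases.

The worst-case relations were found in~\cite{KS}. For a string of length $n$ over $\sigma$ letters, one has $z\le\Znon\le z\cdot O(\log\frac{n}{z\log_\sigma z})$ and $\frac12z<z_3\le z$, analogous bounds hold for the other variants, and all of them are tight. Recent comparisons of LZ77 with other schemes (e.g., \cite{Bille,Fujie}) also concern the worst case. For random strings, it is only observed in~\cite{KS} that the sizes have order $n/\log_\sigma n$.

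The probabilistic literature gives the leading term of the number of phrases~\cite{LZ76,OW} and precise information on individual matches~\cite{LSW,Wyner}. Jacquet and Szpankowski~\cite{JS} showed that overlaps between suffixes have little effect on the depth distribution in a random suffix tree. These results suggest that $\Znon-z$ is typically small, but, as far as we know, its size has not been studied. They do not even tell whether it stays bounded, since a parsing that falls behind by a few letters usually catches up.

We determine this difference up to an error of bounded expectation. Throughout the paper, $\sigma\ge2$ is fixed and $s$ is an infinite string of independent letters, each uniform over an alphabet of size $\sigma$. We write $z(n),\Znon(n),z_3(n),\Znon_3(n)$ for the sizes of the parsings of its prefix of length $n$. Implied constants may depend on $\sigma$.

\begin{restatable}{theorem}{thmmain}\label{Main}
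Let $s$ be uniformly random over a fixed alphabet of size $\sigma\ge2$, and let $D(n)$ be either $\Znon(n)-z(n)$ or $\Znon_3(n)-z_3(n)$. On an extension of the probability space of $s$ there are independent $0/1$ variables $\eta_1,\eta_2,\ldots$ with $\Pr(\eta_K=1)=1/K$ such that
$$
\Ex\,\sup_{n\ge1}\Big|D(n)-\sum_{1\le K\le\log_\sigma n}\eta_K\Big|<\infty .
$$
\end{restatable}

The sum in this theorem is distributed as the number of cycles in a random permutation of $\lfloor\log_\sigma n\rfloor$ elements. Consequently, the number of extra phrases obeys the law that Erd\H{o}s and Kac~\cite{EK} found for the number of prime divisors of a random integer. The alphabet size does not appear in it.

\begin{restatable}{theorem}{thmlaw}\label{Law}
Under the assumptions of Theorem~\ref{Main}, $\Ex D(n)=\ln\ln n+O(1)$, the ratio $D(n)/\ln\ln n$ tends to $1$ almost surely, and $(D(n)-\ln\ln n)/\sqrt{\ln\ln n}$ converges in distribution to the standard normal law.
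\end{restatable}

In particular, the equalities $z=\Znon$ and $z_3=\Znon_3$, for which examples are given in~\cite{KS}, fail for almost all long strings. As a by-product of the proof, we find that the choice between pairs and triples has a far larger effect.

\begin{restatable}{theorem}{thmtriples}\label{Triples}
For a uniformly random string over a fixed alphabet of size $\sigma\ge2$, both $z(n)-z_3(n)$ and $\Znon(n)-\Znon_3(n)$ have expectation $(1+o(1))\,n/\log_\sigma^2n$.
\end{restatable}

Informally, the probability $1/K$ arises as follows. Between positions $\sigma^K$ and $\sigma^{K+1}$, phrases have length about $K$. About $K$ substrings in this range have earlier occurrences but only overlapping ones, roughly one substring for each period. Such a substring starts at a phrase boundary with probability about $1/K$, and then the non-overlapping parsing loses a letter. From this point on, the distance between the two parsings behaves as a fair random walk. It grows to a whole phrase before returning to zero with probability about $1/K$. The product of the three factors is $1/K$. The main difficulty is that all three events depend on the same string, which also serves as the dictionary for both parsings.

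Section~\ref{SectPrelim} collects the tools and derives an exact formula for $D(n)$. Section~\ref{SectModel} replaces the matches near a given position by a Poisson model and proves that greedy parsings coalesce in it. Theorems~\ref{Main} and~\ref{Law} are proved in Section~\ref{SectOverlap}, and Theorem~\ref{Triples} in Section~\ref{SectTriples}. Section~\ref{SectConclusion} lists some open questions.

\section{Preliminaries}\label{SectPrelim}

We write $[i..j]$ for the integer interval $\{i,\ldots,j\}$, whose \emph{length} is $j-i+1$, and $s[i..j]$ for the corresponding substring. The indicator of an event $A$ is $[A]$. A string $v$ is \emph{primitive} if it is not a power of a shorter string; equivalently, $v$ occurs in $vv$ only as a prefix and as a suffix. Revealing the letters one by one shows that, for $1\le d<t$,
\begin{equation}\label{Copy}
\Pr\big(s[t..t{+}\ell{-}1]\text{ occurs at position }t-d\ \big|\ s[1..t{-}1]\big)=\sigma^{-\ell},
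\end{equation}
whether or not the two occurrences overlap.

\begin{lemma}\label{Absent}
A fixed string of length $\ell\ge1$ is absent from $s[1..m]$ with probability at most $(3/4)^{\lfloor m/(2\sigma^\ell)\rfloor}$.
\end{lemma}
\begin{proof}
In a block of length $2\sigma^\ell$, let $N$ count the occurrences starting in the first half. Then $\Ex N=1$. Two given occurrences at distance $d$ have joint probability at most $\sigma^{-\ell-\min\{d,\ell\}}$, so $\Ex N^2\le 2+2\sum_{d\ge1}\sigma^{-d}\le4$. Hence $\Pr(N>0)\ge1/4$ by the Cauchy--Schwarz inequality. Disjoint blocks are independent.
\end{proof}

We use the following form of the Chen--Stein approximation.

\begin{lemma}[{\cite[Th.~2]{AGG}}]\label{ChenStein}
Let $(\xi_\alpha)$ be a finite family of $0/1$ variables. Suppose that each index $\alpha$ has a neighborhood $N_\alpha\ni\alpha$ such that $\xi_\alpha$ is independent of $(\xi_\beta)_{\beta\notin N_\alpha}$. Put
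$$
b_1=\sum_\alpha\sum_{\beta\in N_\alpha}\Ex\xi_\alpha\,\Ex\xi_\beta,\qquad
b_2=\sum_\alpha\sum_{\beta\in N_\alpha\setminus\{\alpha\}}\Ex(\xi_\alpha\xi_\beta).
$$
Then $(\xi_\alpha)$ is within total variation distance $4(b_1+b_2)$ of a family of independent Poisson variables with the same means.
\end{lemma}

We also need the Efron--Stein inequality~\cite{Steele}: if $Q$ is a bounded function of independent variables, and $Q_y$ is its value after the $y$th variable is resampled, then $\operatorname{Var}Q\le\frac12\sum_y\Ex(Q-Q_y)^2$.

A \emph{step map} is a nondecreasing map $f$ on the integers (or on the positive integers) with $f(t)>t$ for all $t$. The \emph{$f$-orbit} of $t$ is $\{t,f(t),f(f(t)),\ldots\}$. Let $N_f(t,n)$ be the number of its points not exceeding $n$, and put
$$
\Delta_f(t,n)=N_f(t,n)-N_f(t+1,n).
$$
The function $N_f(t,n)$ is nonincreasing in $t$ and drops by at most $1$ from $t$ to $f(t)$. Hence $\Delta_f(t,n)\in\{0,1\}$. If the orbits of $t$ and $t+1$ have a common point $c$, then $\Delta_f(t,n)$ is the same for all $n\ge c$. Note also that every orbit starting at or before $t$ has a point in $[t..f(t)]$.

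To treat pairs and triples together, fix $\eps=0$ for pairs and $\eps=1$ for triples. Almost surely, all values $\lambda(t)$ of the infinite string $s$ are finite. Both $t+\lambda(t)$ and $t+\hat\lambda(t)$ are nondecreasing, so
$$
F(t)=t+\max\{1,\lambda(t)+\eps\},\qquad \hat F(t)=t+\max\{1,\hat\lambda(t)+\eps\}
$$
are step maps with $\hat F\le F$. Let $B$ be the $\hat F$-orbit of $1$, that is, the set of phrase starts of the non-overlapping parsing. We have $D(n)=N_{\hat F}(1,n)-N_F(1,n)$.

\begin{lemma}\label{Identity}
One has $D(n)=\sum_{i\le n}I_n(i)$, where
$$
I_n(i)=[i\in B]\sum_{\hat\lambda(i)<\ell\le\lambda(i)}\Delta_F(i+\ell-1+\eps,\,n)\in\{0,1\}.
$$
\end{lemma}
\begin{proof}
Write $N(t)=N_F(t,n)$. The sum over $\ell$ telescopes to $N(\hat F(i))-N(F(i))$; this includes the case $\hat\lambda(i)=0$, in which $\lambda(i)=0$. The difference is $0$ or $1$ because $i<\hat F(i)\le F(i)$. For $i\le n$ it equals $1+N(\hat F(i))-N(i)$. Summing the last expression over $i\in B\cap[1..n]$ gives $N_{\hat F}(1,n)-N(1)$.
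\end{proof}

\section{A Poisson Model of Matches}\label{SectModel}

With a sufficiently large position $i$ we associate
$$
K=\lfloor\log_\sigma i\rfloor,\quad R=\lceil K^{1/4}\rceil,\quad T=K^5,\quad k=K-R,\quad h=K-3R,\quad W=s[1..i{-}T{-}1].
$$
The symbol $\nu$ denotes any quantity that is $O(K^{-c})$ for every constant $c$, uniformly in all parameters except $\sigma$. For example, $K^{O(1)}\sigma^{-R}=\nu$. We call $W$ \emph{full} if it contains every string of length $k$. By Lemma~\ref{Absent},
\begin{equation}\label{Full}
\Pr(W\text{ is not full})\le\sigma^k(3/4)^{\sigma^R/4-1}=O(i^{-2}).
\end{equation}

Put $\theta=1-1/\sigma$. Let $\PP$ be a random multiset of intervals of $\mathbb Z$ in which each interval of length $\ell\ge1$ has a Poisson multiplicity with mean $i\theta^2\sigma^{-\ell}$, independently of the others. Its members will play the role of maximal matches with $W$. A member is \emph{long} if its length exceeds $K+R$. A given interval of length at most $T+1$ meets a long member with probability at most $\sum_{\ell>K+R}(T+\ell)i\sigma^{-\ell}=\nu$.

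An interval is \emph{covered} if it has length at most $k$ or lies in a member that is not long. Let $L(t)$ be the length of the longest covered interval starting at $t$, and put $f(t)=t+L(t)+\eps$. Subintervals of covered intervals are covered, so $f$ is a step map. We have $K-R\le L(t)\le K+R$, and $L(t)$ depends only on the members with left ends in $[t{-}2R..t]$. Since $\theta\sum_{d\ge0}\sigma^{-d}=1$, the number of members containing a given interval of length $\ell$ is Poisson with mean $i\sigma^{-\ell}$. Thus
\begin{equation}\label{Gumbel}
\Pr(L(t)<\ell)=\exp(-i\sigma^{-\ell})+\nu\qquad\text{for }k<\ell\le K+R.
\end{equation}
Put $\mu=\Ex L(0)$. This number is $K+O(R)$ and does not depend on $\eps$.

\begin{lemma}\label{Coalesce}
For every $t$, with probability $1-\nu$ the $f$-orbits of all points of $[t..t{+}2K]$ have a common point not exceeding $t+T$.
\end{lemma}
\begin{proof}
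By the union bound, it suffices to show that the orbits of two adjacent points meet within distance $T/2$ of the start with probability $1-\nu$. We follow both orbits while revealing $\PP$ from left to right. A \emph{state} is a pair $(x,y)$, with one point on each orbit, such that the \emph{gap} $g=y-x$ satisfies $0\le g\le2K/3$ and nothing has been revealed about members with left ends at or after $x-2R$. We stop when $g=0$.

A \emph{move} reveals the members with left ends in $[x{-}2R..y]$ and replaces $(x,y)$ by $(x',y')=(f(x),f(y))$. We have $x'-2R\ge x+K-3R>y$ and $0\le y'-x'\le g+2R$. So $(x',y')$ is a state unless its gap exceeds $2K/3$. In that case we make a \emph{switch}: we reveal the members with left ends in $[x'{-}2R..x']$ and pass to $(y',f(x'))$. This is a state with gap in $[1,K/2]$, since $y'-2R>x'$ and
$$
K/3-3R\le f(x')-y'\le K/3+R+1.
$$

A move changes the gap by $L(y)-L(x)$, which has conditional mean $\mu-\mu=0$. If $g\ge1$, the events $L(x)\le K$ and $[y..y{+}K]\in\PP$ are independent, and together they force $L(y)>L(x)$. Their probabilities are bounded away from zero, by~\eqref{Gumbel} and because $\sigma^{-1}\le i\sigma^{-K-1}<1$. Hence a move increases $g^2$ in expectation by at least a constant $c>0$.

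Between switches, the gap is therefore a martingale with values in $[0,K]$. By optional stopping, the expected number of moves until we stop or switch is at most $K^2/c$. Moreover, starting from a gap of at most $K/2$, we switch before stopping with probability at most $(K/2)/(2K/3)=3/4$. So from any state we stop after at most $5K^2/c$ moves in expectation. Applying Markov's inequality to consecutive groups of $\lceil10K^2/c\rceil$ moves, we see that more than $K^3$ moves are made with probability $2^{-\Omega(K)}=\nu$. A move and a switch together advance the larger point by at most $2K$, and $2K^4+1<T/2$.
\end{proof}

\begin{lemma}\label{Density}
Let $u$ be the probability that the $f$-orbit of $0$ contains $T$. Then $u=1/(\mu+\eps)+\nu$ and $\Ex\Delta_f(0,T)=u$.
\end{lemma}
\begin{proof}
Let $u_d$ be the probability that the orbit of $T-d$ contains $T$. By translation invariance, it is also the probability that the orbit of $0$ contains $d$. For $d\ge T$ the orbit of $T-d$ has a point in $[0..2K]$, so Lemma~\ref{Coalesce} gives $u_d=u+\nu$ uniformly in $d\ge T$. All steps of an orbit exceed $2R$, so they are independent and identically distributed, with mean $\mu+\eps$. By the elementary renewal theorem, the Ces\`aro means of $(u_d)$ tend to $1/(\mu+\eps)$. This proves the first claim. For the second, translation invariance gives $\Ex\Delta_f(0,T)=\Ex N_f(0,T)-\Ex N_f(0,T-1)=u$.
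\end{proof}

Next we connect the model with the string $W$. Applying the Chen--Stein method to maximal matches is a standard device in sequence comparison~\cite{AGW}, and Poisson approximation was used for LZ77 match lengths in~\cite{Wyner}. We need a version that describes all matches in several windows jointly.

\begin{lemma}\label{Transfer}
Let $X_1,\ldots,X_r$, where $r\le3$, be fixed strings with lengths in $[k..T{+}1]$. Suppose that every string of length $h$ has at most one occurrence in them altogether. Let $\PP_1,\ldots,\PP_r$ be independent copies of $\PP$. Then the families of indicators
$$
[X_a[S]\text{ occurs in }W]\qquad\text{and}\qquad[S\text{ is covered in }\PP_a],
$$
indexed by $a\in[1..r]$ and intervals $S\subseteq[1..|X_a|]$, are within total variation distance $\nu$.
\end{lemma}
\begin{proof}
Let $m=|W|$. Take $a$, an interval $S=[t..t']\subseteq[1..|X_a|]$ of length $\ell\in[k..K{+}R]$, and $y\in[2..m{-}2K]$. Let $\xi_{a,S,y}$ indicate that
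$$
W[y..y{+}\ell{-}1]=X_a[S],\qquad W[y{-}1]\ne X_a[t{-}1],\qquad W[y{+}\ell]\ne X_a[t'{+}1],
$$
where an inequality is omitted if it refers to a position outside $X_a$. If $\rho$ inequalities remain, then $\Ex\xi_{a,S,y}=\theta^\rho\sigma^{-\ell}$. Call two indices neighbors if their values of $y$ differ by at most $2K$. These neighborhoods satisfy the assumption of Lemma~\ref{ChenStein}. There are $mK^{O(1)}$ pairs of neighbors, so $b_1\le mK^{O(1)}\sigma^{-2k}=\nu$.

Suppose that two indicators equal $1$ and their matched segments of $W$ share at least $h$ positions. By the assumption on repetitions, they have the same $a$ and the same shift $t-y$. Two overlapping maximal matches with the same shift coincide, so the indices are equal. Thus two distinct indicators can both equal $1$ only if their segments prescribe more than $2k-h=K+R$ letters of $W$. This gives $b_2\le mK^{O(1)}\sigma^{-K-R}=\nu$.

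By Lemma~\ref{ChenStein}, the counts $\xi_{a,S}=\sum_y\xi_{a,S,y}$ are jointly within distance $\nu$ of independent Poisson variables with means $(m-2K-1)\theta^\rho\sigma^{-\ell}$. Replacing $m-2K-1$ by $i$ changes the means by $K^{O(1)}\sigma^{-k}=\nu$ in total. The resulting law is exactly that of the numbers of members of $\PP_a$ whose intersection with $[1..|X_a|]$ equals $S$. Indeed, summing over the extensions beyond an end of $[1..|X_a|]$ cancels one factor $\theta$.

With probability $1-\nu$, the string $W$ is full, no substring of length $K+R+1$ of any $X_a$ occurs in $W$, and no substring of length $k$ of any $X_a$ occurs in $W$ at a position outside $[2..m{-}2K]$. Then $X_a[S]$ occurs in $W$ if and only if $S$ has length at most $k$ or lies in some $S'$ with $\xi_{a,S'}>0$. The same rule, applied to the Poisson counts, describes the covered intervals unless a long member of $\PP_a$ meets $[1..|X_a|]$. That exception has probability $\nu$.
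\end{proof}

\section{The Difference Between Overlapping and Non-overlapping Parsings}\label{SectOverlap}

We first estimate one term $I_n(i)$ of Lemma~\ref{Identity}, keeping the notation of Section~\ref{SectModel}. For integers $1\le p<\ell$ with $p<i$, put $w=s[i..i{+}\ell{-}1]$ and $j=i+\ell-1+\eps$. Consider two events depending on $(\ell,p)$:
\begin{itemize}
\item $E$: the string $w$ occurs at position $i-p$;
\item $A$: the rightmost occurrence of $w$ starting before $i$ is at $i-p$, and $\ell>\hat\lambda(i)$.
\end{itemize}
Clearly, $A\subseteq E$. The event $\hat\lambda(i)<\ell\le\lambda(i)$ is the disjoint union of the events $A$ over $p<\ell$, so
\begin{equation}\label{Split}
I_n(i)=\sum_{\ell,p}\,[i\in B]\,[A]\,\Delta_F(j,n).
\end{equation}
Call $\ell$ \emph{typical} if $K-\log_\sigma R\le\ell\le K+R$. Call the pair $(\ell,p)$ \emph{regular} if $\ell$ is typical and $5R\le p\le K-5R$.

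Let $\varphi$ be the step map defined as $F$, but with $\lambda(t)$ replaced by the length of the longest substring that starts at $t$ and occurs in $W$. For $t\ge i-T$ we have $\varphi(t)\le\hat F(t)\le F(t)$. We approximate the three factors in~\eqref{Split} by
$$
H=[\text{the $\varphi$-orbit of $i-T$ contains }i],\qquad Y=[w\text{ does not occur in }W],\qquad G=\Delta_\varphi(j,j+T).
$$

\begin{lemma}\label{Local}
Let $\ell$ be typical and $1\le p<\ell$.
\begin{enumerate}[(a)]
\item One has $\Ex(HG\mid E)=u^2+\nu$. Given $E$, with probability $1-\nu$ we have $[i\in B]=H$ and $\Delta_F(j,n)=G$ for all $n\ge i+2T$.
\item If $(\ell,p)$ is regular, then $\Ex(HYG\mid E)=u^2\exp(-i\sigma^{-\ell})+\nu$ and, given $E$, we have $[A]=Y$ with probability $1-\nu$.
\item If $(\ell,p)$ is regular, then the function $Q(W)=\Ex(HYG\mid E,W)$ has variance $\nu$.
\item Without conditioning, $\Pr(i\in B)=u+\nu$.
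\end{enumerate}
\end{lemma}
\begin{proof}
In (a)--(c), all probabilities are conditional on $E$. Under this condition the letters outside $[i..i{+}\ell{-}1]$ are independent and uniform; we call them \emph{free}. The string $w$ is a prefix of $vvv\cdots$, where $v=s[i{-}p..i{-}1]$. Hence the triple of strings
$$
X_1=s[i{-}T..i],\qquad X_2=s[j..j{+}T],\qquad X_3=w
$$
is independent of $W$. We call $[i{-}T..i]$ and $[j..j{+}T]$ the \emph{windows}. For $t$ in a window with right end $b$, the value $\min\{\varphi(t),b+1\}$ is determined by which substrings of this window occur in $W$. The same rule determines $\min\{f(t),b+1\}$ from the covered subintervals.

(a) All letters of $X_1$ and $X_2$ are free, except for the last letter of $X_1$ and possibly the first letter of $X_2$. So their substrings of length $h$ at two given different places coincide with probability at most $\sigma^{-(h-2)}$. Thus, with probability $1-\nu$, Lemma~\ref{Transfer} applies to $X_1,X_2$. Together with Lemma~\ref{Density}, it gives $\Ex(HG\mid E)=u^2+\nu$. Together with Lemma~\ref{Coalesce}, it shows that the following hold with probability $1-\nu$:
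\begin{itemize}
\item $\varphi(i-T)\le i-T+2K$, and the $\varphi$-orbits of all points of $[i{-}T..i{-}T{+}2K]$ have a common point not exceeding $i$;
\item the $\varphi$-orbits of $j$ and $j+1$ have a common point not exceeding $j+T$.
\end{itemize}

Suppose that $W$ is full and $\min\{\varphi(t),b+1\}\ne\min\{F(t),b+1\}$ for some $t$ in a window with right end $b$. Then some $s[t..t']$ with $t'\le b$ has an earlier occurrence but does not occur in $W$. Its length exceeds $k$, and its earlier occurrence ends at or after $i-T$. Therefore $s[t{+}1..t{+}k{-}1]$ has an earlier occurrence at a distance $d\le4T$. For fixed $t$ and $d$, this has probability $\sigma^{-(k-1)}$ by~\eqref{Copy}, even under the condition $E$. Indeed, in the first window the event depends only on $s[1..i{-}1]$, which is independent of $E$; in the second window, $E$ is determined by $s[1..t]$.

By~\eqref{Full} and the union bound, with probability $1-\nu$ the maps $\varphi,\hat F,F$, truncated at $b+1$, coincide on both windows. Assume this and the two properties listed above. The orbit $B$ has a point in $[i{-}T..\hat F(i{-}T)]$, so the first property gives $[i\in B]=H$. The second gives $\Delta_F(j,n)=\Delta_F(j,j+T)=G$ for all $n\ge j+T$. It remains to note that $j+T\le i+2T$.

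(b) Since $p\ge5R$, with probability at least $1-p\sigma^{-p/2}-2T\sigma^{-p}=1-\nu$ the string $v$ is primitive and has no occurrence starting in $[i{-}2T..i{-}p{-}1]$. Assume this. As $v$ is a prefix of $w$ and $s[i{-}p..i{+}p{-}1]=vv$, no occurrence of $w$ starts strictly between $i-p$ and $i$. Also, every occurrence of $w$ inside $s[1..i{-}1]$ starts before $i-2T$ and hence lies in $W$. Thus $[A]=Y$.

Now we check the assumption of Lemma~\ref{Transfer} for $X_1,X_2,X_3$. Two occurrences in $w$ of a string of length $h$ would be at distance at most $\ell-h\le4R<p$. Since $h>p$, this contradicts the primitivity of $v$. If a substring of $w$ of length $h$ occurs in $X_1$ or $X_2$, then some $h-2$ consecutive free letters of a window form a string with period $p$. This has probability at most $2T\sigma^{-(h-2-p)}\le2T\sigma^{2-2R}=\nu$. So Lemma~\ref{Transfer} applies with probability $1-\nu$, and the value of $\Ex(HYG\mid E)$ follows from Lemma~\ref{Density} and~\eqref{Gumbel}.

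(c) For a string $x$ of length $k$, let $\pi(x)$ be the probability that $x$ occurs in at least one of $X_1,X_2,X_3$. These strings have at most $3T$ segments of length $k$, and each segment contains $p$ independent uniform letters. Hence $\sum_x\pi(x)\le3T$ and $\max_x\pi(x)\le3T\sigma^{-p}$. For a uniformly random $x$ we obtain $\Ex\,\pi(x)^2\le9T^2\sigma^{-k-p}$.

Let $W'$ result from resampling the $y$th letter of $W$, and suppose that both strings are full. A string occurring in exactly one of them is longer than $k$ and has an occurrence covering position $y$. So it contains one of the at most $2k$ substrings of length $k$ of $W$ or $W'$ that cover $y$. If none of these substrings $x$ occurs in $X_1,X_2,X_3$, then $HYG$ has the same value for $W$ and $W'$. Consequently, $|Q(W)-Q(W')|\le\sum_x\pi(x)$, where the sum is over these substrings. When fullness is not assumed, each of them is uniformly distributed. The Efron--Stein inequality and~\eqref{Full} now give
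$$
\operatorname{Var}Q\le i\big((2k)^2\cdot9T^2\sigma^{-k-p}+O(i^{-2})\big)\le K^{O(1)}\sigma^{R-p}+O(1/i)=\nu .
$$

(d) Repeat the proof of (a) without conditioning and with the first window only. It gives $\Ex H=u+\nu$ and $\Pr([i\in B]\ne H)=\nu$.
\end{proof}

We can now replace $I_n(i)$ by a variable that does not depend on $n$. Put
$$
J(i)=\sum_{(\ell,p)\text{ regular}}[E]\,HYG,\qquad q(i)=\Ex J(i),\qquad Z(i)=\sup_{n\ge i+2T}|I_n(i)-J(i)|.
$$
The variable $J(i)$ is a nonnegative integer determined by $s[1..i{+}2T]$. The interval $[\sigma^K..\sigma^{K+1}{-}1]$ is called the $K$th \emph{epoch}.

\begin{lemma}\label{OnePosition}
One has $\Ex Z(i)=O(K^{-3/2}/i)$ and $\Ex\,|\Ex(J(i)\mid W)-q(i)|=\nu/i$. Moreover, $q(i)=O(1/i)$, and the sum of $q(i)$ over the $K$th epoch is $1/K+O(K^{-3/2})$.
\end{lemma}
\begin{proof}
By~\eqref{Copy}, the event $E$ has probability $\sigma^{-\ell}$ and is independent of $W$. The sum of $\sigma^{-\ell}$ over typical $\ell$ is $O(R/i)$. We bound the contributions of the terms of~\eqref{Split} to $\Ex Z(i)$ in four groups.
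\begin{itemize}
\item The regular pairs contribute $\nu/i$ by Lemma~\ref{Local}(a,b).
\item For a typical $\ell$, only $O(R)$ pairs $(\ell,p)$ are not regular. By Lemma~\ref{Local}(a), each contributes at most $\sigma^{-\ell}(u^2+\nu)$. Since $u=O(1/K)$, the total is $O(R^2K^{-2}/i)=O(K^{-3/2}/i)$.
\item The pairs with $\ell>K+R$ contribute at most $\sum_{\ell>K+R}\ell\sigma^{-\ell}=\nu/i$.
\item Let $\ell<K-\log_\sigma R$, so that $x=i\sigma^{-\ell}>R$. The event $A$ implies that $w$ is absent from $W$, and, given $E$, the string $w$ is independent of $W$. Lemma~\ref{Absent} yields $\Pr(A)\le(x/i)(3/4)^{x/4-1}=\nu/i$. There are at most $K^2$ such pairs.
\end{itemize}
This proves the first estimate. The second follows from Lemma~\ref{Local}(c), because $\Ex(J(i)\mid W)$ is the sum of $\sigma^{-\ell}Q(W)$ over the regular pairs.

There are $K-10R+1$ regular pairs for each typical $\ell$, and $u=1/K+O(R/K^2)$. By Lemma~\ref{Local}(b),
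$$
q(i)=\Big(\frac1K+O\Big(\frac R{K^2}\Big)\Big)\sum_{\ell\text{ typical}}\sigma^{-\ell}\exp(-i\sigma^{-\ell})+\frac\nu i .
$$
In particular, $q(i)=O(1/i)$. Comparison with an integral shows that the sum of $\sigma^{-\ell}\exp(-i\sigma^{-\ell})$ over the epoch equals
$$
\exp(-\sigma^{K-\ell})-\exp(-\sigma^{K+1-\ell})+O(\sigma^{-\ell}).
$$
If $\ell_0$ is the smallest typical length, the sum of these expressions over typical $\ell$ telescopes to $\exp(-\sigma^{-R})-\exp(-\sigma^{K+1-\ell_0})+\nu$. This is $1+\nu$, since $\sigma^{K+1-\ell_0}>R$.
\end{proof}

Call a position $i$ \emph{active} if $i\in B$ and $\hat\lambda(i)<\lambda(i)$. By Lemma~\ref{Identity}, $I_n(i)\le[i\text{ is active}]$. An active position $i$ is \emph{crowded} if $[i{+}1..i{+}3T]$ contains another active position.

\begin{lemma}\label{Crowded}
A position $i$ is active with probability at most $i^{-1+o(1)}$ and crowded with probability at most $i^{-2+o(1)}$.
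\end{lemma}
\begin{proof}
By~\eqref{Copy} and~\eqref{Full}, with probability $1-O(i^{-2})$ we have $k\le\hat\lambda(t)\le\lambda(t)\le4K$ for all $t\in[i..i{+}3T]$. Assume this. If such a $t$ is active, its longest match overlaps its source, so $s[t..t{+}k{-}1]$ has an earlier occurrence at distance less than $4K$. Moreover, the next point of $B$ is at least $t+k$. Applying~\eqref{Copy} once or twice, we bound the two probabilities by $4K\sigma^{-k}+O(i^{-2})$ and $3T(4K\sigma^{-k})^2+O(i^{-2})$, respectively.
\end{proof}

\thmmain*

\begin{proof}
Fix $K_0$ such that all preceding estimates apply for $K\ge K_0$. The positions below $\sigma^{K_0}$ contribute $O(1)$ to the sum in Lemma~\ref{Identity}, and we disregard them. Call a position $i$ of the $K$th epoch \emph{inner} if $\sigma^K+T\le i<\sigma^{K+1}-2T$. Let $S_K$ be the sum of $J(i)$ over the inner positions of this epoch. It is determined by $s[1..\sigma^{K+1}{-}1]$, and Lemma~\ref{OnePosition} gives $\Ex S_K=1/K+O(K^{-3/2})$.

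Let $M_K$ be the sum of three quantities taken over the $K$th epoch: the total of all $Z(i)$, the number of crowded positions, and the number of active positions that are not inner. By Lemmas~\ref{OnePosition} and~\ref{Crowded}, $\Ex M_K=O(K^{-3/2})$.

We first show that $S_K$ rarely exceeds $1$. For an inner $i$, let $\chi(i)$ indicate that $J(i')>0$ for some inner $i'<i-3T$ of the same epoch. Suppose that $S_K>0$, and let $i_0$ be the first inner position of the epoch with $J(i_0)>0$. We have $J(i)\le[i\text{ is active}]+Z(i)$, and all active inner positions of this epoch in $[i_0..i_0{+}3T]$, except possibly the last one, are crowded. Hence
$$
(S_K-1)^+\le M_K+\sum_{i\text{ inner}}J(i)\chi(i),
$$
where $x^+=\max\{x,0\}$. The variable $\chi(i)$ is determined by $W=s[1..i{-}T{-}1]$, and $\Ex\chi(i)\le\Ex S_K$. By Lemma~\ref{OnePosition}, $\Ex(J(i)\chi(i))\le q(i)\,\Ex S_K+\nu/i$. Therefore
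\begin{equation}\label{Excess}
\Ex(S_K-1)^+\le\Ex M_K+(\Ex S_K)^2+\nu=O(K^{-3/2}).
\end{equation}

Put $\zeta_K=\min\{S_K,1\}$ and $\pi_K=\Pr(\zeta_K=1\mid s[1..\sigma^K{-}1])$. For every inner $i$, the string $s[1..\sigma^K{-}1]$ is a prefix of $W$. By Lemma~\ref{OnePosition} and Jensen's inequality,
$$
\Ex\,\big|\Ex(S_K\mid s[1..\sigma^K{-}1])-\Ex S_K\big|=\nu .
$$
Together with~\eqref{Excess}, this gives $\Ex|\pi_K-1/K|=O(K^{-3/2})$.

We construct $\eta_K$ by the standard coupling for dependent trials (cf.~\cite{Serfling}). Take independent variables $V_1,V_2,\ldots$, uniform on $[0,1]$ and independent of $s$. For $K<K_0$ put $U_K=V_K$. For $K\ge K_0$ put $U_K=\pi_KV_K$ if $\zeta_K=1$, and $U_K=\pi_K+(1-\pi_K)V_K$ otherwise. The variable $U_K$ is uniform given $s[1..\sigma^K{-}1]$ and $V_1,\ldots,V_{K-1}$, and these data determine $U_1,\ldots,U_{K-1}$. So the variables $\eta_K=[U_K\le1/K]$ are independent and have the required distributions. Since $\zeta_K=[U_K\le\pi_K]$ almost surely, $\Pr(\eta_K\ne\zeta_K)=\Ex|\pi_K-1/K|$. Using~\eqref{Excess} again, we conclude that
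$$
M=\sum_{K\ge K_0}\big(M_K+|S_K-\eta_K|\big)
$$
has finite expectation.

Finally, take any $n$ and let $\kappa=\lfloor\log_\sigma n\rfloor$. Consider the inner positions $i$ with $i+2T\le n$, where $T$ is the parameter of $i$. For each of them, $|I_n(i)-J(i)|\le Z(i)$. They include all inner positions of the epochs before the $\kappa$th, so the sum of their values $J(i)$ lies between $\sum_{K_0\le K<\kappa}S_K$ and $\sum_{K_0\le K\le\kappa}S_K$. Any other position $i\le n$ with $I_n(i)=1$ is active. It either is not inner or lies in the $\kappa$th epoch within distance $2T$ of $n$, and all but at most one of the active positions of the latter kind are crowded. Lemma~\ref{Identity} now yields
$$
\Big|D(n)-\sum_{1\le K\le\kappa}\eta_K\Big|\le M+O(1),
$$
with a deterministic constant that does not depend on $n$.
\end{proof}

\thmlaw*

\begin{proof}
The sum $\eta_1+\cdots+\eta_\kappa$ has mean and variance $\ln\kappa+O(1)$, which is $\ln\ln n+O(1)$ for $\kappa=\lfloor\log_\sigma n\rfloor$. Its terms are independent and bounded, so it satisfies the central limit theorem. Since $\sum_{K\ge2}1/(K\ln^2K)$ converges, Kolmogorov's criterion shows that its ratio to $\ln\kappa$ tends to $1$ almost surely. Theorem~\ref{Main} transfers all three statements to $D(n)$.
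\end{proof}

\section{The Difference Between Parsings with Pairs and Triples}\label{SectTriples}

This comparison needs only the density of phrase starts, which we have already computed.

\thmtriples*

\begin{proof}
By Lemmas~\ref{Local}(d) and~\ref{Density}, a large position $i$ starts a phrase of the novLZ parsing with probability $1/\mu+\nu$, and a phrase of the nov\LZtrip\ parsing with probability $1/(\mu+1)+\nu$. The number $\mu=K+O(R)$ depends on $i$ but is the same in both cases. So the difference of the two probabilities is $(1+o(1))/\log_\sigma^2i$. Summation over $i\le n$ gives the claim for $\Znon(n)-\Znon_3(n)$. By Theorem~\ref{Law}, the expectation of $z(n)-z_3(n)$ differs from that of $\Znon(n)-\Znon_3(n)$ by $O(1)$.
\end{proof}

\section{Concluding Remarks}\label{SectConclusion}

Our proofs require uniformly distributed letters. Uniformity makes the Poisson model independent of the text being parsed, and this is why the gap in Lemma~\ref{Coalesce} is a martingale. Since the alphabet size cancels in Theorem~\ref{Law}, we conjecture that $\Ex D(n)\sim\ln\ln n$ for every memoryless source of positive entropy over a finite alphabet.

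Two questions remain open even in the uniform case. Theorem~\ref{Law} implies that the fraction of strings of length $n$ with $z=\Znon$ tends to zero. The product $\prod_{2\le K\le\log_\sigma n}(1-1/K)$ suggests that this fraction is $\Theta(1/\log n)$, but Theorem~\ref{Main} does not control such rare events. Also, we treated $\Znon-z$ and $\Znon_3-z_3$ separately. We expect them to be asymptotically independent, although they arise from the same supply of periodic substrings.

\begin{thebibliography}{99}

\bibitem{AGG} R.~Arratia, L.~Goldstein, L.~Gordon, Two moments suffice for Poisson approximations: the Chen--Stein method, Ann. Probab. 17 (1989) 9--25.

\bibitem{AGW} R.~Arratia, L.~Gordon, M.~S. Waterman, The Erd\H{o}s--R\'enyi law in distribution, for coin tossing and sequence matching, Ann. Statist. 18 (1990) 539--570.

\bibitem{Bille} P.~Bille, I.~L. G{\o}rtz, R.~Jessen, J.~Li, S.~R. Tarnow, R.~Zhou, Logarithmic separation between LZ77 and LZ-End and grammar compression, arXiv:2610.32818 (2026).

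\bibitem{EK} P.~Erd\H{o}s, M.~Kac, The Gaussian law of errors in the theory of additive number theoretic functions, Amer. J. Math. 62 (1940) 738--742.

\bibitem{Fujie} Y.~Fujie, Tight logarithmic separations between LZ77 and LZRR, arXiv:2611.27213 (2026).

\bibitem{JS} P.~Jacquet, W.~Szpankowski, Autocorrelation on words and its applications: analysis of suffix trees by string-ruler approach, J. Combin. Theory Ser. A 66 (1994) 237--269.

\bibitem{KS} D.~Kosolobov, A.~M. Shur, Comparison of LZ77-type parsings, Inform. Process. Lett. 141 (2019) 25--29; arXiv:1708.03558.

\bibitem{LZ76} A.~Lempel, J.~Ziv, On the complexity of finite sequences, IEEE Trans. Inform. Theory 22 (1976) 75--81.

\bibitem{LSW} S.~Lonardi, W.~Szpankowski, M.~D. Ward, Error resilient LZ'77 data compression: algorithms, analysis, and experiments, IEEE Trans. Inform. Theory 53 (2007) 1799--1813.

\bibitem{OW} D.~S. Ornstein, B.~Weiss, Entropy and data compression schemes, IEEE Trans. Inform. Theory 39 (1993) 78--83.

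\bibitem{Serfling} R.~J. Serfling, A general Poisson approximation theorem, Ann. Probab. 3 (1975) 726--731.

\bibitem{Steele} J.~M. Steele, An Efron--Stein inequality for nonsymmetric statistics, Ann. Statist. 14 (1986) 753--758.

\bibitem{SS} J.~A. Storer, T.~G. Szymanski, Data compression via textual substitution, J. ACM 29 (1982) 928--951.

\bibitem{Wyner} A.~J. Wyner, The redundancy and distribution of the phrase lengths of the fixed-database Lempel--Ziv algorithm, IEEE Trans. Inform. Theory 43 (1997) 1452--1464.

\bibitem{LZ77} J.~Ziv, A.~Lempel, A universal algorithm for sequential data compression, IEEE Trans. Inform. Theory 23 (1977) 337--343.

\end{thebibliography}
\end{document}
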